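# Limits of sequential search and approximation in moving assembly line material placement

Claude

*Autonomous unpublished manuscript*

**Abstract**
The walking time at a moving assembly line depends on the sequence of the material boxes at the line side. Sedding (2024) optimizes this sequence by a branch and bound search that places the boxes from left to right. We determine how far such a search can be improved when the walking velocity and the number of product models are fixed. The search may use the best bound over the convex hull of all completions, and any valid dominance rule that compares partial solutions on the same boxes under the same completion. For $n$ boxes in a placement interval $[0,W)$ with $W\le 2^L$ and $L\ge\sqrt n$, the worst case requires $2^{\Theta(\min\{L^2,\,n\log n\})}$ partial solutions. The lower bound is unconditional. It holds even if the search only certifies a ratio of $(1+b)^{(1-\varepsilon)n}$, where $b$ is the walking time slope for a box behind the worker. A dynamic program attains the upper bound, and it takes single-exponential time if $\log W=O(\sqrt n)$. Our construction also restricts arbitrary algorithms. Approximation within $(1+b)^{n-n^\varepsilon}$ is NP-hard, and 3-SAT with $M$ clauses reduces to subexponentially many instances with only $O(M/\log M)$ boxes.

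**Keywords** Scheduling · Moving assembly line · Material placement · Branch and bound · Dominance rules · Lower bounds

## 1 Introduction

A worker at a moving assembly line fetches parts from boxes that stand along the line. These walks can take 10–15% of the production time (Scholl et al., 2013). Their length depends on where the boxes stand and, because the workpiece moves, on when each walk begins. Box placement with time-dependent walking times is studied in Klampfl et al. (2006), for one product model in Sedding (2020a), and for a mix of $m$ models in Sedding (2024). The problem is NP-hard in the strong sense for every $m\ge1$. We are not aware of a published approximation threshold for it, or of a worst-case bound that substantially improves on trying all $n!$ sequences.

The best exact method in Sedding (2024) is a branch and bound search (B&B) that places boxes from left to right and prunes with a Lagrangian bound. A heuristic variant also compares partial solutions that contain the same boxes. For many sequencing problems, an exact comparison of this kind reduces $n!$ sequences to $2^n$ subsets (Held and Karp, 1962). This suggests looking for an exact dominance rule, or for a better Lagrangian bound. We determine what both improvements together can achieve.

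Unconditional lower bounds for B&B go back to Jeroslow (1974). Chvátal (1980) treats bounding combined with dominance for the knapsack problem, and Alekhnovich et al. (2011) study general models of backtracking and dynamic programming. Their bounds are at most single-exponential, whereas we need a factorial one. Conditional bounds of the form $n^{\Omega(n)}$ were derived from the Exponential Time Hypothesis for permutation constraints (Kim and Gonçalves, 2013), channel assignment (Socała, 2016), and graph embedding (Cygan et al., 2017). That hypothesis was refuted in 2026, see MIT Hardness Group et al. (2026), and we do not assume it. In those problems, the input specifies interactions between pairs or tuples of elements. Here, each box comes with just a width and an assembly time.

For a fixed walking velocity and a fixed number of models, our contribution is as follows:

- We describe a class of sequential searches that contains the exact B&B and its possible improvements named above (Sect. 2).
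- A dynamic program solves instances with placement interval $[0,W)$ in time $2^{O(n+\log^2W)}$, up to a polynomial factor (Sect. 3).
- The main technical step is to let the walking times of a single product model verify a system of linear equations on sums of box widths (Sect. 4).
- This yields our main result (Sect. 5). For $W\le2^L$ and $L\ge\sqrt n$, the best search in the class needs $2^{\Theta(\min\{L^2,\,n\log n\})}$ partial solutions in the worst case. Thus, $2^{O(n)}$ suffice for widths of $\sqrt n$ bits, while $n^{\Omega(n)}$ can be necessary for widths of $\sqrt{n\log n}$ bits.
- Approximation within $(1+b)^{n-n^\varepsilon}$ is NP-hard, already for equal production rates and interval $[0,W)$, where ratio $O((1+b)^n)$ is trivial. Moreover, an algorithm with runtime $2^{o(n\sqrt{\log n})}$ for all widths would improve the best 3-SAT bound that we know of in terms of the number of clauses (Sect. 6).

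Two ingredients of our construction come from the earlier work on this problem. Boxes are pinned by jobs that leave no time for walking (Sedding, 2024, Theorem 1). A delay grows by the factor $1+b$ with each job whose box is behind the worker (Sedding, 2020b; 2024, Sect. 2.4).

## 2 Modeling

### 2.1 Optimization problem

We use the model of Sedding (2024).

**Definition 1** (Problem $\mathscr Pm$) Each of $m$ product models $i$ has a production rate $r_i\ge0$, with $\sum_ir_i=1$, and a fixed sequence of $n_i\ge1$ jobs. Each of the $n=\sum_in_i$ jobs has a rational assembly time $\ell\ge0$ and its own box of positive integer width. A *placement* arranges all boxes without gaps in $[V,W)$, where $W-V$ is their total width. The *position* $\pi$ of a box is its left end. A job that starts at time $t$ completes at
$$C=t+\ell+\max\{a(\pi-t),\ b(t-\pi)\}.$$
The jobs of each model run consecutively from time $0$ and end at $C_i^{\max}$. The objective is to minimize $\phi=\sum_ir_iC_i^{\max}$. Its minimum is denoted by $\phi^*$.

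For a worker who is $v>1$ times as fast as the conveyor, the walking strategies in Sedding (2024) give
$$(a,b)=\Big(\frac2{v+1},\frac2{v-1}\Big)\quad\text{or}\quad(a,b)=\Big(\frac{2v+1}{(v+1)^2},\frac{2v+1}{v^2}\Big).$$
Both satisfy $(1-a)(1+b)=1$. *Throughout, $a,b>0$ are fixed rationals with this property.* Hidden constants may depend on them and, from Sect. 4 on, on the fixed $m$. Numbers are encoded in binary.

Let $\alpha=1-a$, $\beta=1+b$, and $g(x)=\max\{\alpha x,\beta x\}$. Then $\alpha\beta=1$, $a=\alpha b$, and $C=\pi+g(t-\pi)+\ell$. The following facts are immediate, with an induction on $k$ for (b).

***Property 1***

- (a) As a function of $t$, $C$ has slopes $\alpha$ and $\beta$. The walking time is at least $a|t-\pi|$.
- (b) If each position changes by at most $\Delta$, the completion time of a model's $k$-th job changes by at most $\beta^k\Delta$.
- (c) If $\pi\le F\le t$, then $C-F\ge\beta(t-F)$. If $t\le F\le\pi$, then $F-C\le\alpha(F-t)$.

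### 2.2 Sequential search

A partial solution is a *prefix* $p$, that is, a sequence of distinct boxes placed from $V$ on. A *completion* $s$ orders the remaining boxes and yields the placement $ps$.

The recursion in Definition 1 defines $\phi$ for any vector of positions. Let $LB(p)$ be the minimum of $\phi$ over the convex hull of the position vectors of all placements $ps$. This bound does not decrease when $p$ is extended.

Both bounds in Sedding (2024) are at most $LB(p)$. The combinatorial bound lets each open box take its best position in the free interval, independently of the others. For the Lagrangian bound, take any point of the hull with its true walking times. There, the Lagrangian objective is at most $\phi$, for any multipliers. It is affine in the positions, so some completion gives a value that is no greater.

**Definition 2** Let $\rho\ge1$. A prefix $p$ is *bounded* if $\rho\cdot LB(p)\ge\phi^*$. A set $\mathcal C$ of prefixes is a *$\rho$-cover* if, for each prefix $p$ and each completion $s$, there is a prefix $p'$ on the same boxes such that $\phi(p's)\le\phi(ps)$, and $p'$ is bounded or belongs to $\mathcal C$.

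This adds bounding to the idea of a representative family (Monien, 1985).

Consider a search that starts from the empty prefix and expands a node by appending each open box. It may discard a node $p$ for two reasons:

- *Bounding:* $\rho\cdot LB(p)$ is at least the value of a known placement.
- *Dominance:* for each completion $s$, some generated node $p'$ on the same boxes has $\phi(p's)\le\phi(ps)$ and is not itself discarded by dominance.

The traversing order is arbitrary, an optimal placement may be known in advance, and the time for both tests is not counted. For $\rho=1$ the search is exact. Otherwise, it certifies ratio $\rho$.

***Property 2*** The nodes that such a search generates and does not discard form a $\rho$-cover.

***Proof*** We use induction on the prefix length. The root is kept or bounded. For a prefix $pj$ with last box $j$ and completion $s$, take the prefix $p'$ that is provided for $p$ and completion $js$. If $p'$ is bounded, so is $p'j$. Otherwise, $p'j$ is generated. It is then kept, or bounded, or matched for $s$ by a node that is kept or bounded. □

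## 3 Dynamic program

The upper bound rests on the observation that few walks pass any given point. Let $\Omega=|V|+|W|+2$, so $n\le\Omega$. A job is *late* if it starts at time $W$ or after. It *crosses* a point $F\in\{V,V+1,\dots,W\}$ if its start time and position satisfy $t<F\le\pi$ or $\pi<F\le t<W$.

**Lemma 1** *In any placement, at most $3+2\log_\beta\Omega$ jobs of a model cross $F$.*

***Proof*** At most one job with $t<F\le\pi$ has $\pi=F$. Each other one shrinks $F+1-t$ at least by the factor $\alpha$, by Property 1(c). This quantity never increases, and it lies in $(1,\Omega]$ when such a job starts. Each job with $\pi<F\le t<W$ multiplies $t-F+1$ by at least $\beta$. This quantity never decreases, and it lies in $[1,\Omega)$ when such a job starts. □

If exactly the jobs after the $k$-th of model $i$ are late and the first of them starts at $t$, then
$$C_i^{\max}=\beta^{n_i-k}t+\sum_{j>k}\beta^{n_i-j}(\ell_{i,j}-b\pi_{i,j}).\tag{1}$$

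**Theorem 1** *Every $\mathscr Pm$ instance has a $1$-cover of size $2^{O(n+m\log^2\Omega)}$. Such a cover and an optimal placement can be computed within this time bound, up to a factor polynomial in the input length.*

***Proof*** We first describe a nondeterministic procedure. For each model $i$, it guesses the number $k_i$ of jobs that are not late and sets a clock $t_i=0$ and a sum $\Sigma_i=0$. It starts with $F=V$ and an empty store of positions, and repeats these steps:

1. For each $i$, execute the next job while $t_i<F$ and fewer than $k_i$ jobs are executed. If the job's box is placed, take its position out of the store. Otherwise, guess its position and store it.
2. Abort if the store holds more than $3+2\log_\beta\Omega$ positions for some model. Stop if $F=W$.
3. Guess an open box $(i,j)$ and place it at $F$. If its job is executed, remove its stored position and abort unless this equals $F$. If $j>k_i$, add $\beta^{n_i-j}(F-V)$ to $\Sigma_i$. In the remaining case, store its position. Increase $F$ by its width.

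After stopping, the procedure checks for each $i$ that $k_i$ jobs are executed, and that $k_i=n_i$ or $t_i\ge W$. It then outputs $\phi$ using (1).

A successful run outputs the value of the placement that it builds. Conversely, each placement has a successful run. Indeed, with correct guesses, the store in step 2 holds exactly the positions of the jobs that cross $F$, and Lemma 1 applies.

The *state* in step 2 consists of the set of placed boxes, the $k_i$, the numbers of executed jobs, the store, and the values $t_i,\Sigma_i$. The first three have $2^{O(n)}$ possibilities, and the store has $\Omega^{O(m\log\Omega)}$.

To count the clock values, let $Q$ be a common denominator of $a$ and $b$. Fix which executed jobs of model $i$ had their box ahead. Then $t_i$ is a constant plus $\sum_jc_j(\pi_{i,j}-V)$, where each $c_j$ is a product of at most $n_i$ factors from $\{a,-b,\alpha,\beta\}$. This sum is a multiple of $Q^{-n_i}$ of absolute value at most $n_i\beta^{n_i}\Omega$. Hence $t_i$ has $2^{O(n_i)}\Omega$ possible values, and so has $\Sigma_i$. In total, there are $2^{O(n+m\log^2\Omega)}$ states. The successors of a state are found by trying one box and $O(m\log\Omega)$ positions.

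We explore all reachable states and record, for each, the prefix of one run that reaches it. This finds the minimum output. Given a placement $ps$, let $p'$ be the prefix recorded for the state of its successful run after placing $p$. Continuing from that state in the same way builds $p's$ and outputs $\phi(ps)$. Thus $\phi(p's)=\phi(ps)$, and the recorded prefixes form a $1$-cover. □

## 4 Encoding equations by walking times

All our lower bounds use one construction. It starts from a system of equations, which is first turned into a program with a single register. The register is then represented by the worker's deviation from a reference time.

### 4.1 Class-sum systems

**Definition 3** A *system* has $G$ *pools*, which are lists of nonnegative integers with $N$ numbers in total. Each *class* $z=1,\dots,Z$ belongs to one pool and has a size $N_z\ge1$. A *split* partitions each pool into its classes with these sizes, and $y_z$ denotes the sum of class $z$. Finally, there is a nonempty list of equations $\sum_zc_zy_z=T$ with nonnegative integer coefficients and rational right-hand sides. The *residual* of an equation is $\sum_zc_zy_z-T$. We require the system to be *balanced*: for every split, the residuals sum to zero.

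Let $X$ be the sum of all numbers plus $\lceil\max|T|\rceil$. Let $E$ count the equations and the nonzero coefficients, and let $c_{\max}$ be the largest coefficient. The *length* of the system is
$$\Lambda=Z+E\log_2(c_{\max}+2)+G\log_2(N+1)+\log_2(X+1).$$
For convenience, we add a pool $0$ with the single number $0$ and a single class $0$, so $y_0=0$.

### 4.2 Register program

Fix the constants $R=\lceil8\beta\rceil$ and $\kappa=1-a\alpha/4$, and an integer $\lambda\ge2$ with $\kappa^\lambda R\le\alpha/4$.

Write $\beta=\beta_1/\beta_2$ in lowest terms. An integer $c\ge0$ equals $(c\bmod\beta_1)+\beta c'$ with the integer $c'=\beta_2\lfloor c/\beta_1\rfloor\le c/\beta$. Repeating this step writes each coefficient as $\sum_{i=0}^dc^{(i)}\beta^i$, with integer digits $0\le c^{(i)}<\beta_1$ and a common $d=O(\log(c_{\max}+2))$.

The register $x$ is initially $0$. There are three instructions:
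$$\text{Add}(z):\ x\leftarrow x+by_z,\qquad\text{Mul}:\ x\leftarrow\beta x,\qquad\text{Test}(T):\ x\leftarrow\alpha\,g^{\lambda+d}(x-bT),$$
where $g^k$ is the $k$-fold composition of $g$. The program treats the equations in order by Horner's rule. For $i=d,\dots,0$, it performs $\text{Add}(z)$ exactly $c_z^{(i)}$ times for each $z$, followed by Mul if $i>0$. Then it performs $\text{Test}(T)$. After the last equation, an instruction End leaves $x$ unchanged. The total number of instructions is $K=O(\Lambda)$.

**Lemma 2** *If a real vector $y$ satisfies all equations, the program ends with $x=0$. If $y$ comes from a split whose first nonzero residual is $\mathit{res}$, it ends with $x\ge ab\alpha^d|\mathit{res}|$.*

***Proof*** Consider $u=\beta^dx$ between equations. For the next equation, let $\zeta$ be $u$ plus $b$ times its residual. The equation changes $u$ to
$$\max\{\alpha^{\lambda+1}\zeta,\ \beta^{\lambda+2d-1}\zeta\}\ge\zeta+a|\zeta|.$$
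Thus $u$ stays zero as long as the residuals are zero. For a split, the residuals sum to zero, so the final $u$ is at least $a\sum|\zeta|$, summed over all equations. The first violated equation has $\zeta=b\cdot\mathit{res}$. □

Choose an integer $H\ge\beta(X+1)$ that bounds $|x|$ throughout the program, for all $y\in[0,X]^Z$ and all right-hand sides in $[-X,X]$. An instruction increases $|x|$ to at most $\beta^k(|x|+bX)$, and the exponents $k$ sum to $O(\Lambda)$. Hence $\log H=O(\Lambda)$ suffices.

### 4.3 Draft instance

We first build a *draft*. This is a single-model instance in which boxes may have width zero or have no job, and whose first job starts at time $V$. A placement still orders all boxes. A *point job* is a job whose box has width zero. The *excess* $\xi$ of a placement, or of a convex combination of placements, is the last completion time minus the right end of the interval.

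*Shelf boxes.* Each number of each pool gives an *item* and a *co-item*, both without a job. Each instruction $k=1,\dots,K$ gives a *probe*. It belongs to class $z$ if the instruction is $\text{Add}(z)$, and to class $0$ otherwise.

Probe $k$ has weight $2^{k-1}$. The items of pool $i$ have weight $2^K(N+1)^{2i}$, and its co-items have weight $2^K(N+1)^{2i+1}$. The total weight of a set of shelf boxes therefore determines its probes and its numbers of items and co-items from each pool. Let
$$\mu=2(Z+1)+K,\qquad U=\lceil6\mu\beta H/a\rceil.$$
The width of a shelf box is $U$ times its weight, plus its number for an item, and minus its number for a co-item. The width of any set of shelf boxes differs by at most $H$ from $U$ times its weight. Let $S\ge U$ be their total width.

The intended layout of $[0,S)$ has $\mu$ *segments*. For $z=0,\dots,Z$ in turn, there is one segment with $N_z$ items of the pool of $z$, then one segment for each probe of $z$, then one with $N_z$ co-items of that pool. The *nominal position* of a segment is $U$ times the weight of all earlier segments. Let $P_k$ be the nominal position of probe $k$.

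*Spacers.* Let $D=R^3S$, let $D_k=DR^{K-1-k}$ for $0\le k<K$, and let $D_K=0$. For $k=1,\dots,K$, *spacer* $k$ has width $D_{k-1}-D_k\ge D$ and no job. The placement interval is $[-D_0,S)$.

*Stages.* The job sequence begins with one *stage* per instruction. Stage $k$ consists of a *lead job*, whose box is probe $k$, and then several point jobs. Table 1 gives their number and two constants $\theta_k,o_k$. There, $\lambda^*$ is the least integer with $\kappa^{\lambda^*}D\le a/3$.

**Table 1** Parameters of stage $k$

| Instruction | Point jobs | $\theta_k$ | $o_k$ |
|---|---|---|---|
| Add$(z)$ | $2\lambda+1$ | $H$ | $\beta H$ |
| Mul | $2\lambda+2$ | $H$ | $\beta^2H$ |
| Test$(T)$ | $\lambda+d$ | $aT$ | $0$ |
| End | $\lambda^*$ | $0$ | $0$ |

In Add and Mul stages, the $\lambda$-th point job has assembly time $2\alpha^\lambda H$. All other point jobs of the stages have assembly time $0$. With $o_0=0$, the lead job has assembly time
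$$\ell_k=\alpha D_{k-1}-D_k-\theta_k-\alpha o_{k-1}-aP_k\ \ge\ \tfrac34\alpha D_{k-1}.\tag{2}$$
The inequality holds because $D_k\le\alpha D_{k-1}/8$ and $\theta_k+\alpha o_{k-1}+aP_k\le3S\le\alpha D/8$.

*Markers.* After the stages, each segment gets a *marker* of two point jobs, in segment order. Let $P$ be the segment's nominal position, and let $P'$ be that of the next segment, or $S$ for the last one. Let $h=0$ for an item segment and $h=H$ otherwise. The two assembly times are $h$ and $P'-P-\beta h\ge1$.

The draft has $n_0=O(\Lambda)$ jobs, $f=O(N+\Lambda)$ boxes without a job, and total width $W_0=2^{O(\Lambda)}$. For given $X$, the right-hand sides affect only assembly times. We put $\delta=a^2\alpha^{n_0}/3$.

### 4.4 Placements with a small excess

The *canonical placement* of a split puts spacer $k$ on $[-D_{k-1},-D_k)$ and the zero-width boxes of stage $k$ at $-D_k$. The segments of class $z$ receive its probes and the items and co-items of its numbers. Both boxes of a marker stand at the left end of its segment. Thus, item segments start at their nominal positions, and the other segments of class $z$ are shifted by $y_z$.

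Suppose that a marker starts at time $P+x$ and has both boxes at $P+y$. Then it ends at $P'+x'$, where $x'=y+g\big(g(x-y)+h\big)-\beta h$. From the definition of $g$,
$$x'\ge x,\qquad x'\ge x+a|x-y|\ \text{ if }h=0,\qquad x'=0\ \text{ if }x=0\le y\le h.\tag{3}$$
The last statement uses $\alpha\beta=1$: the shift $y$ lengthens the walk ahead by exactly as much as it shortens the walk back.

**Lemma 3** *A convex combination of canonical placements has excess $0$ if its averaged class sums satisfy all equations. The canonical placement of a split with first nonzero residual $\mathit{res}$ has excess at least $\delta|\mathit{res}|$.*

***Proof*** We show that stage $k<K$ ends at $-D_k+o_k$ plus the register value after instruction $k$. Let stage $k$ start at $t=-D_{k-1}+o_{k-1}+x$, and let its probe belong to class $z$. The probe is ahead because $t<0$. By (2), the lead job ends at
$$\alpha t+a(P_k+y_z)+\ell_k=-D_k-\theta_k+\alpha\tilde x,\qquad\text{where }\tilde x=x+by_z.$$
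Each point job applies $g$ to the offset from $-D_k$ and adds its assembly time. In a Test stage, this gives $\alpha g^{\lambda+d}(x-bT)$. In Add and Mul stages, the offset starts at $\alpha\tilde x-H\le0$ and equals $\alpha^\lambda(\alpha\tilde x+H)\ge0$ after $\lambda$ point jobs. It ends at $\tilde x+\beta H$ and $\beta x+\beta^2H$, respectively. This proves the claim. Note that all these offsets have absolute value at most $2\beta^2H$.

The last lead job ends at time $\alpha x$, where $x$ is the final register value. If $x=0$, the markers start at time $0$, and the excess is $0$ by (3). In general, (3) shows that the excess is at least $\alpha x$. Now apply Lemma 2 and $d\le n_0$. □

Every placement *encodes* a split: read the items of each pool from left to right, and fill its classes in order of their index.

**Lemma 4** *In a placement with excess less than $\delta$, every box that has a job stands at its position in the canonical placement of the encoded split.*

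***Proof*** *Spacers.* Let $F_k$ be the right end of spacer $k$, and let $F_0=-D_0$. We show by induction that spacers $1,\dots,k$ appear in this order, and that stage $k$ ends no earlier than $F_k-\alpha D_k/4$ for $k<K$, or $F_K-a/3$ for $k=K$. The start time $F_0$ serves as the case $k=0$.

By (2), the lead job of stage $k$ ends at some time $t\ge F_{k-1}+\alpha D_{k-1}/2$. Apart from spacer $k$, the boxes to the right of $F_{k-1}$ have total width at most $D_k+S\le\alpha D_{k-1}/4$. Hence spacer $k$ is to the right of $F_{k-1}$, as otherwise the excess is at least $\alpha D_{k-1}/4>1$. Moreover, its left end is at most $t-\alpha D_{k-1}/4$.

No box has a position in the interior of this spacer, whose width is at most $D_{k-1}$. A job that starts at $t'\in[t,F_k)$ is therefore at distance at least
$$\min\{\alpha D_{k-1}/4,\ F_k-t'\}\ge\tfrac\alpha4(F_k-t')$$
from its box. Its walk shrinks $F_k-t'$ at least by the factor $\kappa$. The choice of $\lambda$ and $\lambda^*$ completes the induction.

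*Segments.* Now $F_K$ equals the width of the shelf boxes to the left of spacer $K$. The markers start at a time $t_0\ge F_K-a/3$, and their assembly times sum to at least $S-\mu bH$. If $\omega$ is their total walking time, then
$$t_0+\omega<\mu bH+\tfrac13.$$
Hence $F_K+\omega<\mu bH+1<U-H$. Every shelf box has width at least $U-H$, so $F_K=0$, and all spacers have their canonical positions.

By the same inequalities, each marker job starts within $2\mu\beta H$ of its nominal position $P$. Its box is within $\omega/a\le2\mu\beta H/a$ of this start time, and thus at distance less than $U-H$ from $P$. In particular, the box follows spacer $K$. The shelf boxes before it have weight exactly $P/U$, since $U$ times their weight differs from $P$ by less than $U$. As weights determine the composition of a set, the shelf boxes form the intended segments. Both boxes of each marker stand at the left end of its segment.

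We can now apply (3). The offsets $x$ start at $t_0\ge-a/3$, never decrease, and end at $\xi<a/3$. For an item segment that starts at $P+y$, this gives $|x-y|<2/3$ and thus $|y|<1$. Since $y$ is an integer, it is zero. Therefore, all probes and marker boxes have their canonical positions. We also have $t_0\le\xi<\delta$.

*Point jobs of the stages.* Suppose that a point job of stage $k<K$ starts at its canonical start time. If its box is at $-D_k$, it walks at most $2b\beta^2H$. Every other position is at distance at least $D$ from $-D_k$ and causes a walk of at least $a(D-2\beta^2H)\ge2b\beta^2H+1$.

By Property 1(a), the delay against the canonical schedule is therefore nonnegative up to the end of the last lead job. If one of these boxes is misplaced, the delay at that point is at least $\alpha^{n_0}$. The canonical schedule ends the last lead job at a time $\ge0$, by Lemma 2. A misplaced box would thus give $t_0\ge\alpha^{n_0}>\delta$, a contradiction.

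Finally, the point jobs of stage $K$ all run within $[0,\delta)$. Any position other than $0$ would cause a walk of at least $a>\delta$. □

### 4.5 Full instance

Given a rational $\gamma\in(0,1]$ and $n\ge n_0+f+m$, we turn the draft into a $\mathscr Pm$ instance with $n$ boxes and $V=0$:

1. Shift the interval and the start time such that both begin at $0$. Decrease the last assembly time by $\gamma/2$.
2. Multiply all widths and assembly times by $\Gamma=\lceil6n\beta^{n_0}/\gamma\rceil$. Replace each zero width by $1$.
3. Append $A=n-n_0-f-m+1$ *amplifier* jobs with unit-width boxes, and then one job for each of the $f$ boxes without a job.
4. Add $m-1$ further models, each with one job and a unit-width box. Set all rates to $1/m$.

All new jobs have assembly time $0$. A placement of the full instance induces a placement of the draft by deleting the new boxes, and $\xi$ refers to this draft placement. A placement is *regular* if it ends with the amplifier boxes in job order, followed by the boxes of the further models.

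**Lemma 5** *The full instance has $\log W=O(\Lambda+\log(n/\gamma))$. There are positive numbers $\phi_0,\Psi,\rho$ with*
$$\Psi\gamma/6>\rho\,\phi_0,\qquad\log_\beta\rho\ge n-O\big(N+\Lambda+\log(n/\gamma)\big)\tag{4}$$
*such that*

- *(a) each placement with $\xi\ge\gamma$ has $\phi\ge\Psi\xi/6$;*
- *(b) each convex combination of regular placements with $\xi\ge0$ has $\phi\le\phi_0+\Psi\xi$.*

***Proof*** We have $\Gamma W_0\le W\le\Gamma W_0+n$. Let $\phi_0=\beta^fW$, $\Psi=\beta^{A+f}\Gamma/m$, and $\rho=\beta^A/(mW)$. These satisfy (4).

Each draft box is within $n$ of its scaled draft position. By Property 1(b), job $n_0$ completes at a time $\tau$ with
$$|\tau-\Gamma(W_0+\xi-\gamma/2)|\le n\beta^{n_0}\le\Gamma\gamma/6.$$

In case (a), this gives $\tau-W\ge\Gamma(\xi-5\gamma/6)\ge\Gamma\xi/6$. By Property 1(c), each of the remaining $A+f$ jobs multiplies this difference by at least $\beta$.

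In case (b), $\tau\le\Gamma W_0+\Gamma\xi$. The amplifier positions increase and lie in $[\Gamma W_0,W]$. By induction, the $k$-th amplifier job ends at most $\beta^k\Gamma\xi$ after its position. So the last one ends by $W+\beta^A\Gamma\xi$. Each further job ends by $\max\{W,\beta t\}$ if it starts at $t$. Hence this model ends by $\beta^f(W+\beta^A\Gamma\xi)$, and each other model ends by $W$. □

## 5 Lower bound on the search size

We choose a system in which the right part of the shelf must copy the left part. This yields a fooling set, as in the communication complexity of testing equality (Kushilevitz and Nisan, 1997). To disable bounding, we add equations that have only a fractional solution, in the spirit of Jeroslow (1974).

**Theorem 2** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. There are constants $c,c'>0$ such that the following holds for all sufficiently large $n$ and all $L\ge\sqrt n$, among the $\mathscr Pm$ instances with $n$ boxes, $V=0$, and $W\le2^L$.*

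- *(a) Every instance has a $1$-cover of size at most $2^{c'\min\{L^2,\,n\log n\}}$.*
- *(b) For some instance with equal production rates, every $(1+b)^{(1-\varepsilon)n}$-cover has size at least $2^{c\min\{L^2,\,n\log n\}}$.*

***Proof*** Part (a) follows from Theorem 1 and from the cover that contains all prefixes. For (b), let $q=\lfloor c_0\min\{L,\sqrt{n\log n}\}\rfloor$ with a small constant $c_0>0$, and let $h=\lceil q/\log_2q\rceil$.

*The system.* We need $qh$ numbers whose $h$-element subsets have distinct sums, cf. Bose and Chowla (1962). A standard choice is to take a prime $qh<P\le2qh$ and
$$x_j=\sum_{i=1}^h(j^i\bmod P)(hP)^{i-1},\qquad j=1,\dots,qh.$$
A sum of $h$ of them has no carries in base $hP$. It thus determines the first $h$ power sums of the indices modulo $P$, and by Newton's identities the indices themselves. All $x_j$ are less than $Y=(hP)^h=2^{O(q)}$.

The first pool holds the numbers $x_j$ and has classes $1,\dots,q$. The second holds the numbers $Y-x_j$ and has classes $q+1,\dots,2q$. All these classes have size $h$. The third pool is $\{0,1\}$ with two classes of size one. The equations are, in this order,
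$$y_z+y_{q+z}=hY\quad(z=1,\dots,q),\qquad y_{2q+1}=\eta,\qquad y_{2q+2}=1-\eta.$$
This system is balanced, with $N=O(q^2/\log q)$ and $\Lambda=O(q)$. Since $n_0$, $W_0$, and $\delta$ do not depend on $\eta\in(0,1)$, we may set
$$\eta=\frac{\delta}{12\beta^{n_0}W_0},\qquad\gamma=\delta\eta.$$
Then $\log(1/\gamma)=O(q)$. For sufficiently small $c_0$, Lemma 5 gives an instance with $n$ boxes, $W\le2^L$, and $\rho\ge\beta^{(1-\varepsilon)n}$. A cover as in (b) is then also a $\rho$-cover. Let $\mathcal C$ be any $\rho$-cover.

*The optimum.* Every split violates an equation, and every nonzero residual has absolute value at least $\eta$. By Lemmas 3 and 4, every placement has $\xi\ge\gamma$. Therefore,
$$\phi^*\ge\Psi\gamma/6>\rho\,\phi_0.\tag{5}$$

*The fooling set.* Let $\sigma$ be an ordered partition of $\{1,\dots,qh\}$ into $q$ sets of size $h$. For $i\in\{0,1\}$, split both large pools according to $\sigma$, and split the third pool such that $y_{2q+1}=i$. Write the regular extension of the canonical placement as $p_\sigma s_{\sigma,i}$, where $p_\sigma$ ends with the co-items of class $q$.

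Combine $p_\sigma s_{\sigma,0}$ and $p_\sigma s_{\sigma,1}$ with weights $1-\eta$ and $\eta$. This combination satisfies all equations and has excess $0$. Its draft positions differ from those of $p_\sigma s_{\sigma,0}$ by at most $\eta W_0$. By Property 1(b), $p_\sigma s_{\sigma,0}$ has excess at most $\delta/12$. Lemma 5(b) and (4) give
$$\phi(p_\sigma s_{\sigma,0})\le\phi_0+\Psi\delta/12<\Psi\delta/6.$$

Let $p'$ be the prefix that Definition 2 provides for $p_\sigma$ and $s_{\sigma,0}$. By Lemma 5(a), $p's_{\sigma,0}$ has excess less than $\delta$. This has two consequences.

First, by Lemmas 3 and 4, its encoded split satisfies the first $q$ equations, whose residuals are integers. The second pool lies in $s_{\sigma,0}$ and is split according to $\sigma$. Because the $h$-element sums are distinct, the first pool is also split according to $\sigma$. All its items lie in $p'$, so $p'$ determines $\sigma$.

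Second, by Lemma 4, each box of a draft job has the same draft position in $p's_{\sigma,0}$ as in $p_\sigma s_{\sigma,0}$. The same then holds for the completion $s_{\sigma,1}$. Hence the combination of $p's_{\sigma,0}$ and $p's_{\sigma,1}$ with weights $1-\eta$ and $\eta$ also has excess $0$. Lemma 5(b) gives $LB(p')\le\phi_0$. By (5), $p'$ is not bounded, so $p'\in\mathcal C$.

Thus $\mathcal C$ contains a different prefix for each $\sigma$, and
$$|\mathcal C|\ge\frac{(qh)!}{(h!)^q}\ge(q!)^h=2^{\Omega(q^2)}.\qquad\square$$

**Corollary 1** *For each fixed $m\ge1$ and $\varepsilon\in(0,1)$, there are instances with widths of $O(\sqrt{n\log n})$ bits on which every search as in Sect. 2.2 with $\rho\le(1+b)^{(1-\varepsilon)n}$ generates $n^{\Omega(n)}$ nodes.*

## 6 Computational complexity

We now turn to arbitrary algorithms. If a system has integer right-hand sides, each nonzero residual has absolute value at least $1$. Lemmas 3 to 5 with $\gamma=\delta$ then give the following gap.

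**Corollary 2** *Consider a system with integer right-hand sides. If some split satisfies all equations, the full instance has $\phi^*\le\phi_0$. Otherwise, it has $\phi^*>\rho\,\phi_0$, where $\log_\beta\rho\ge n-O(N+\Lambda+\log n)$. The instance and $\phi_0$ are computed in time polynomial in $n$ and the size of the system.*

### 6.1 Approximation

**Theorem 3** *Fix $m\ge1$ and $\varepsilon\in(0,1)$, and consider instances with $V=0$ and equal production rates. Any placement with a widest box last has $\phi\le(1+m/b)(1+b)^n\phi^*$. It is* NP*-hard to approximate $\phi^*$ within $(1+b)^{n-n^\varepsilon}$.*

***Proof*** Let $\bar\pi$ be $W$ minus the largest width. Every placement has a box at position $\bar\pi$ or after, and its job ends no earlier than $a\bar\pi$. Hence $\phi^*\ge a\bar\pi/m$. Also, $\phi^*\ge\sum_{i,j}\ell_{i,j}/m$. With a widest box last, each job satisfies $C\le\beta t+a\bar\pi+\ell$. Then $C_i^{\max}\le\beta^n(\sum_j\ell_{i,j}+a\bar\pi/b)$, which gives the first claim.

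It is NP-complete to decide whether $N$ integers with sum $2T$ can be divided into two halves of equal size and equal sum (Garey and Johnson, 1979, SP12). This is a balanced system with one pool and the equations $y_1=T$, $y_2=T$. Apply Corollary 2 with a polynomially large $n$ for which the $O$-term is at most $n^\varepsilon$. □

### 6.2 Exponential time

Next, we compress a formula such that each box carries a logarithmic number of its bits. Grouping variables in this way is the approach of Socała (2016) and Cygan et al. (2017), and the latter also enumerate class sizes. Merging many small equations into fewer large ones is used for integer programs by Knop et al. (2020). The additional difficulty here is that a number enters an equation only through its product with a coefficient shared by its whole class. We resolve this by Chinese remaindering.

**Lemma 6** *A 3-SAT formula with $M$ clauses can be converted, in time $2^{O(M^{4/5}\log M)}$, into a list of systems with integer right-hand sides, $N=O(M/\log M)$, and $\Lambda=O(M^{4/5}\log^6M)$. The formula is satisfiable if and only if one of them has a split that satisfies all equations.*

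***Proof*** Let $M$ be large, $B=\lceil(\log_2M)/5\rceil$, and $q=2^B$.

*Binary equations.* Introduce one bit for each occurrence of a variable, and two slack bits per clause. For each clause, require that its three literal values and its slack bits sum to $3$. These equations form the first *family*. Link consecutive occurrences of each variable by equalities, placed alternately in a second and a third family. Each family has at most $2M$ equations and uses each bit at most once. An equation has at most five bits and a residual in $[-3,3]$.

*Words.* Cut each family into at most $q$ *pieces* of at most $\lceil2M/q\rceil$ equations. The *type* of a bit records, for each family in which it occurs, the piece of its equation and its place $\iota\in\{1,\dots,5\}$ in that equation. There are $O(q^3)$ types. Group the bits of each type into *words* of $B$ bits, padding the last word. This gives $O(M/B)$ words. Let $v_j\in\{0,\dots,q-1\}$ be the value of word $j$, and let $v_j(k)$ be its $k$-th bit.

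*Congruences.* The *signature* $(k_1,\dots,k_5)$ of an equation lists the indices of its bits within their words, padded arbitrarily. Let $h=\lceil\lceil2M/q\rceil/B^6\rceil$. Divide each piece into at most $2B^5$ *chunks*, each with at most $hB$ equations of one signature. Choose $6B^5$ primes between $4^B$ and $2\cdot4^B$, and reserve $2B^5$ of them for each family. Within a piece, give each chunk a different prime of its family.

Take $B$ equations of a chunk, multiply them by $1,4,\dots,4^{B-1}$, and add them. The resulting residual has absolute value less than $4^B$, and it vanishes only if all $B$ residuals vanish. Hence a chunk with prime $p$ is equivalent to $h$ congruences
$$\sum_jc_{j,i,p}\,v_j(k_{\iota(j)})\equiv t_{i,p}\pmod p,\qquad i=0,\dots,h-1.$$
The sum is over the words whose type names this piece, and $\iota(j)$ is the place recorded there.

*One equation per piece.* Let $P$ be the product of the piece's primes. By the Chinese remainder theorem, choose $\chi_\iota(v),t_i\in[0,P)$ with $\chi_\iota(v)\equiv v(k_\iota)$ and $t_i\equiv t_{i,p}$ modulo the prime $p$ of each chunk. A word belongs to at most three pieces, and these use disjoint sets of primes. So we can also choose $0\le x_{j,i}\le2^{O(B^6)}$ with $x_{j,i}\equiv c_{j,i,p}\pmod p$ for all their primes at once.

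The piece holds if and only if there are integers $z_i$ with
$$\sum_j\chi_{\iota(j)}(v_j)\,x_{j,i}-Pz_i=t_i,\qquad i=0,\dots,h-1.\tag{6}$$
Choose $e=O(B^5)$ such that $q^e$ exceeds $P$ and every possible value of the sum in (6), for all pieces. We may then write $z_i=\sum_{k=0}^{e-1}z_{i,k}q^k$ with digits in $\{0,\dots,q-1\}$. Each residual of (6) has absolute value less than $Y=q^{2e}$. Thus (6) is equivalent to
$$\sum_j\chi_{\iota(j)}(v_j)\Big(\sum_ix_{j,i}Y^i\Big)-\sum_{i,k}z_{i,k}\,\big(Pq^kY^i\big)=\sum_it_iY^i.\tag{7}$$

*The systems.* For each type, form a pool with the number $\sum_ix_{j,i}Y^i$ for each of its words. For each piece, form a pool with the numbers $Pq^kY^i$. Each pool has $q$ classes, and putting a number into class $v$ sets its word or digit to $v$. Then (7) is linear in the class sums, with coefficients $\chi_\iota(v)$ and $-v$. Add $q$ zeros to each pool, so that every class can be nonempty, and list all choices of positive class sizes.

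To balance a system, append the negated sum of all its equations. The class sums of a pool add up to a known constant. We can therefore raise all coefficients of a pool in an equation by the same amount and adjust the right-hand side, without changing the residual. We do so wherever a coefficient is negative.

The pools contain $O(M/B+qhe+q^4)=O(M/\log M)$ numbers, each of $O(hB^6)=O(M^{4/5})$ bits. There are $O(q^4)=O(M^{4/5})$ classes and nonzero coefficients, and each coefficient has $O(B^6)$ bits. This gives the bounds on $\Lambda$ and on the number of size choices. □

Apply Corollary 2 to each system, with $n=O(M/\log M)$ large enough that $\rho\ge\beta^{(1-\varepsilon)n}$. This proves the following.

**Theorem 4** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. Suppose that $\phi^*$ can be approximated within $(1+b)^{(1-\varepsilon)n}$ in time $T(n)$ times a polynomial in the input length, for a nondecreasing function $T$. Then 3-SAT with $M$ clauses can be decided in time $T\big(O(M/\log M)\big)\cdot2^{O(M^{4/5}\log M)}$.*

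For comparison, Boolean constraint problems with $N$ variables can be solved in time $2^{O(N/\sqrt{\log N})}$ if the constraints are computable in polynomial time, have arity at most $N^{9/10}$, and have total arity $O(N)$ (Koana et al., 2026, Theorem 2.2). For 3-SAT this gives $2^{O(M/\sqrt{\log M})}$, the best bound that we know of. Any placement algorithm with $T(n)=2^{o(n\sqrt{\log n})}$ would improve it. A single-exponential one would give $2^{O(M/\log M)}$.

## 7 Conclusion

For a fixed walking velocity and a fixed number of product models, the bit length of the box widths decides how far a sequential search can be improved. With $V=0$ and up to $O(\sqrt n)$ bits, merging partial solutions gives single-exponential time. Above this length, the exponent of the worst-case search size grows with the square of the bit length, until it reaches order $n\log n$. Neither dominance between partial solutions on the same boxes nor a bound over the convex hull of completions prevents this.

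These are worst-case statements. Our instances have widths of very different magnitudes, and their worker ends far beyond the placement interval. They do not contradict the short runtimes measured in Sedding (2024), and we make no claim on the practical speed of the dynamic program.

Theorem 2 does not apply to methods that branch on other decisions or use stronger kinds of relaxation. For those, Theorem 4 is a reduction rather than an unconditional bound. It remains open whether some algorithm solves all instances in time $n^{o(n)}$, up to a polynomial factor.
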